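\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{dfn}{Definition}
\newtheorem{asm}{Assumption}
\newtheorem{ex}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Loss}{\mathrm{Loss}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Strictly Truthful Information Elicitation from Hybrid Crowds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A decision maker asks a crowd about tomorrow's weather. Some agents hold continuous signals, others hold discrete ones, and she does not know how many there are of each kind. Can she make every misreport strictly worse than the truth? For a binary ground truth, \citet{han} achieved this for misreports that change the posterior. Their mechanisms leave agents indifferent about revealing their expertise, and they asked whether strict truthfulness is possible.

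We answer this question for every finite ground truth. When each group has at least two members, as Han et al.\ assume, one mechanism keeps their guarantee under weaker assumptions and is strictly truthful for every full-support prior on the group sizes. No mechanism with their guarantee is strictly truthful for a prior on which ours is not. Without a minimum group size, some knowledge of the prior is necessary, and we determine how much. We find the exact threshold for priors that put weight $\varepsilon$ on a symmetric reference; it is about $1/\ln N$ for $N$ agents and the uniform reference. If the density of the group proportions varies by a factor of at most $\Lambda$, then generically $(j_0+o(1))\sqrt{\Lambda}$ agents are necessary and sufficient, where $j_0\approx2.405$ is the first zero of the Bessel function $J_0$.
\end{abstract}

\section{Introduction}

Peer prediction pays agents for information that cannot be verified, by comparing their reports with each other \citep{mrz}. \citet{han} extended it to \emph{hybrid crowds}, in which experts receive continuous signals, several groups of non-experts receive discrete signals, and the group sizes are unknown. Their main theorem gives a \emph{strictly posterior truthful} mechanism: truth-telling is an equilibrium, and a misreport is strictly worse whenever it induces a different posterior on the ground truth. This is enough for predicting the ground truth. It gives no strict incentive to reveal who the experts are.

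\begin{ex}[\bf Posing as an expert]\label{ex:pose}
A non-expert sees the signal ``likely sunny'' and concludes that sun has probability $0.55$. Some continuous signal, which we call its \emph{twin}, leads to the same probability. Under the mechanisms of \citet{han}, she earns exactly the same expected payment by reporting the twin, and she is then recorded as an expert.
\end{ex}

Han et al.\ singled out the removal of such ties as their main open problem.

\begin{center}
\bf When does a hybrid crowd admit a strictly truthful mechanism?
\end{center}

Two natural ideas fall short. The first is to forbid the twins. Some experts then cannot tell the truth, a non-expert can still report a nearby signal at arbitrarily small cost, and ties between two non-expert groups remain. The second is to treat the group as one more signal and elicit it by classical peer prediction. This needs the prior distribution of the group sizes, which the decision maker does not have.

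\subsection{Our Contributions}

\noindent{\bf Our conceptual contribution} is to locate the obstacle. A tie can be broken only through what an agent's own group tells her about the groups of the others. We make these beliefs explicit and reduce strict truthfulness to a condition on them (Lemma~\ref{lem:reduce}). A mechanism that is truthful for \emph{all} group sizes is never strictly truthful (Lemma~\ref{lem:tie}), so the question is how little the decision maker can afford to know.

\smallskip\noindent{\bf Our technical contributions} are mechanisms and matching impossibility results. As in \citet{han}, there is one task and agents report only their signals.
\begin{itemize}
\item Theorem~\ref{thm:qcm} strengthens the main theorem of \citet{han} within their model. It allows any finite ground truth, drops their assumption that experts' signals are richer, and still scores each report against one peer from the declared group. The mechanism is also strictly truthful, on exactly the priors where this is possible.
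\item Theorem~\ref{thm:fsm} removes the minimum group size. Each declared group splits a fixed fee. This rule contains no information about the population. If the group proportions have a density bounded away from zero, it is strictly truthful in every large enough crowd.
\item Theorems~\ref{thm:doubt} and~\ref{thm:ratio} give the limits of all mechanisms on two standard classes of priors. The first threshold is exact. The second has the right order in general, and the sharp constant when no two non-expert signals share a posterior.
\end{itemize}

\subsection{Related Work and Discussions}

{\bf Information elicitation without verification.} The closest work is \citet{han}, and we know of no later result on their open question. Posterior truthfulness alone can be had in other ways: by scoring against peers from all groups \citep{mrz,han}, or, for a binary ground truth, by applying the Common Ground Mechanism \citep{ks} to posteriors. Our base payment joins two known ideas. One is to pay an unbiased estimate of a proper score \citep{lwc}. The other is the Cauchy--Schwarz argument behind the square root agreement rule of \citet{kamble} for homogeneous discrete crowds. Unequal signal spaces also appear in the multi-task impossibility results of \citet{kong}, which concern dominant truthfulness under unknown signal distributions.

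\smallskip\noindent{\bf Unknown priors.} Signals alone cannot be elicited strictly under every prior \citep{rf}, and \citet{prelec} avoids this obstacle by also asking for predictions. \citet{fw} characterize signal-only mechanisms by power diagrams and optimize their robustness. \citet{lrs} extend the condition of \citet{cm} to sets of beliefs. Our separability condition belongs to this family. What we add is its solution for explicit classes of priors, with the dependence on the number of agents. Inverse frequencies also occur in the Peer Truth Serum \citep{pts}, which rewards rare agreements; our fee charges rare groups. The fact that types with equal beliefs cannot be separated is familiar from \citet{neeman}, and punishing an infeasible report profile is a standard device in implementation theory.

\smallskip\noindent{\bf Classes of priors.} We borrow contamination classes \citep{bb} and density ratio classes \citep{dh} from robust Bayesian statistics.

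\section{Preliminaries}

Write $[K]=\{1,\dots,K\}$, $z_+=\max(z,0)$, $z_-=\max(-z,0)$ and $H_k=\sum_{i=1}^k1/i$. Let $j_\nu$ be the first positive zero of the Bessel function $J_\nu$.

The ground truth $Y\in[K]$ has a known prior $P$ with positive entries. We equip $\R^K$ with the inner product $\ip ab=\sum_yP(y)a(y)b(y)$. Norms, orthogonal projections and the pseudo-inverse $G^+$ of an operator $G$ all refer to this inner product.

There are $N\ge2$ risk-neutral agents, each of whom reports an element of a signal space $\Theta$. A \emph{mechanism} maps the $N$ reports to payments. It may be randomized and need not be anonymous. We require only that the conditional expected payments defined below are finite.

\section{Our Model}

We use the model of \citet{han}, with a general ground truth and explicit beliefs about the population.

\smallskip\noindent{\bf Private Signals.} Group $0$ consists of the experts and groups $1,\dots,n$ of the non-experts, where $n\ge1$. The space $\Theta$ is the disjoint union of a measurable space $\Theta^0$ and finite sets $\Theta^1,\dots,\Theta^n$. Given $Y=y$, a signal of group $l$ has a known density $f^l_y$, taken with respect to counting measure if $l\ge1$. The marginal $f^l=\sum_yP(y)f^l_y$ is positive on $\Theta^l$.

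\smallskip\noindent{\bf Posterior Distributions.} For $\theta\in\Theta^l$, let $p_\theta$ be the posterior on $Y$. Define
\[
L_\theta(y)=\frac{p_\theta(y)}{P(y)}=\frac{f^l_y(\theta)}{f^l(\theta)},\qquad
G_la=\int_{\Theta^l}\ip{a}{L_\theta}\,L_\theta\,f^l(\theta)\,d\theta\quad(a\in\R^K).
\]
The operator $G_l$ is self-adjoint and positive semidefinite. Let $V_l$ be its range. If $G_la=0$, then $\int\ip a{L_\theta}^2f^l=0$. Applying this to a basis of the kernel shows that $L_\theta\in V_l$ for almost every $\theta\in\Theta^l$. We delete the exceptional null set. Nothing is deleted in the setting of \citet{han}, where $V_0=\R^2$.

\smallskip\noindent{\bf Population.} A \emph{composition} is a vector $t=(t_0,\dots,t_n)$ of group sizes, and $T_N$ is the set of compositions of $N$ agents. The composition is drawn from a \emph{prior} $\rho$ on $T_N$, which the decision maker does not know. The groups are then assigned to the agents in uniformly random order. A fixed composition corresponds to a point mass.

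Let $e_l$ be the $l$-th unit vector. An agent of group $l$ believes that the other agents have composition $m\in T_{N-1}$ with probability $\mu^\rho_l(m)/\E_\rho[t_l]$, where
\[
\mu^\rho_l(m)=(m_l+1)\,\rho(m+e_l).
\]
We write $\E_l$ for expectation under this belief.

\smallskip\noindent{\bf Assumptions.} The following are no stronger than their counterparts in \citet{han}. Assumption~\ref{a:ci} is in force throughout. Assumption~\ref{a:twin} is used only for impossibility.

\begin{asm}\label{a:ci}
The agents' groups are independent of $Y$. Given $Y$ and the groups, the signals are independent.
\end{asm}
\begin{asm}\label{a:inj}
Distinct signals of the same group have distinct posteriors.
\end{asm}
\begin{asm}\label{a:twin}
Every non-expert signal has a twin, that is, an expert signal with the same posterior.
\end{asm}

\noindent{\bf Truthfulness.} Fix an agent. Let $v(\theta,y,m)$ be her expected payment for reporting $\theta$ when $Y=y$ and the others have composition $m$ and tell the truth. If her signal is $s\in\Theta^l$, her loss from reporting $\theta$ is
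\begin{equation}\label{eq:loss}
\Loss_\rho(s,\theta)=\E_l\sum_yp_s(y)\big[v(s,y,m)-v(\theta,y,m)\big].
\end{equation}

\begin{dfn}
A mechanism is \emph{truthful} under $\rho$ if $\Loss_\rho(s,\theta)\ge0$ for every agent, every signal $s$ of a group with $\E_\rho[t_l]>0$, and every $\theta\in\Theta$. It is \emph{strictly posterior truthful} if the loss is also positive whenever $p_\theta\ne p_s$, and \emph{strictly truthful} if it is positive whenever $\theta\neq s$.
\end{dfn}

The loss depends only on the agent's own belief. Our positive results therefore also hold when different agents have different priors from the stated class.

\section{Quadratic Composite Mechanism (QCM)}\label{sec:qcm}

The composite mechanism of \citet{han} uses two coefficients per report to make a line tangent to the experts' payment curve. This relies on posteriors being one-dimensional. For $K\ge3$ a whole hyperplane must be matched, while a coarse peer can generate only a few directions. We choose the convex function $\|L\|^2$, whose gradient at $L_\theta$ is parallel to $L_\theta$. A peer from the group of $\theta$ can always generate this direction.

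\begin{dfn}[\bf QCM]
Suppose that an agent reports $\theta\in\Theta^h$ and that the other reports have composition $m$. Let $\Pi_m$ be the projection onto $\sum_{l:m_l>0}V_l$. Put $I=\{h\}$ if $m_h>0$, and $I=\{l:m_l>0\}$ otherwise. For each $l\in I$, draw a report $s_l$ uniformly from the other reports in $\Theta^l$. With $G_I=\sum_{l\in I}G_l$, the agent is paid
\[
2\sum_{l\in I}\ip{G_I^+L_\theta}{L_{s_l}}-\|\Pi_mL_\theta\|^2 .
\]
\end{dfn}

Payments are bounded because $0\le L_\theta(y)\le1/P(y)$. Adding a constant makes them nonnegative, and the same is true of every mechanism below.

\begin{ex}
Let rain, clouds and sun be equally likely, and let a non-expert see only whether it will rain. Against a peer from her group, ``rain'' earns $3$ for a match and $-3$ otherwise, while ``no rain'' earns $3/2$ or $-3/2$.
\end{ex}

\begin{lemma}\label{lem:qcm}
If the others are truthful and have composition $m$, an agent with signal $s$ loses exactly $\|\Pi_m(L_s-L_\theta)\|^2$ under QCM by reporting $\theta$.
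\end{lemma}

Call a composition \emph{admissible} if every group has at least two members. This is the standing assumption for the composite mechanism of \citet{han}, which is truthful for each admissible composition. For any $\eta>0$, let QCM$^+$ pay as QCM does and subtract $\eta$ if the reported composition is not admissible. A truthful admissible crowd is never charged, so $\eta$ can be as large as desired.

\begin{thm}[\bf Strict truthfulness of QCM$^+$]\label{thm:qcm}
Let $\rho$ be supported on admissible compositions.
\begin{enumerate}
\item[(a)] Under QCM$^+$, for all $s\in\Theta^l$ and $\theta\in\Theta^h$,
\[
\Loss_\rho(s,\theta)=\sum_y\frac{(p_s(y)-p_\theta(y))^2}{P(y)}+\one[h\ne l]\,\frac{2\eta\Pr_\rho[t_l=2]}{\E_\rho[t_l]} .
\]
Hence QCM$^+$ is strictly posterior truthful. Under Assumption~\ref{a:inj}, it is strictly truthful if $\Pr_\rho[t_l=2]>0$ for all $l$, and in particular if every admissible composition has positive probability.
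\item[(b)] Under Assumption~\ref{a:twin}, if $\Pr_\rho[t_l=2]=0$ for some $l$, then no mechanism that is truthful for every admissible composition is strictly truthful under $\rho$.
\end{enumerate}
\end{thm}

Part (b) rests on the following observation.

\begin{lemma}[\bf Forced ties]\label{lem:tie}
Let $s\in\Theta^l$ and $\theta\in\Theta^h$ have the same posterior $p$. If a mechanism is truthful for both compositions $m+e_l$ and $m+e_h$, then $\sum_yp(y)v(s,y,m)=\sum_yp(y)v(\theta,y,m)$.
\end{lemma}

\noindent{\bf Proof Sketch.} In an admissible crowd every agent has peers in all groups, so the projection in Lemma~\ref{lem:qcm} can be omitted. Leaving one's group triggers the penalty exactly when the group has two members. In all other cases the move leads to another admissible composition, and Lemma~\ref{lem:tie} forces a tie. The full proofs are in Appendix~\ref{app:qcm}.

\section{Fee-Sharing Mechanism (FSM)}\label{sec:fsm}

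Strictness in Theorem~\ref{thm:qcm} comes entirely from the promised minimum group size. From now on, groups may have any size. By Lemma~\ref{lem:tie} and Assumption~\ref{a:twin}, a mechanism that is truthful for all compositions is strictly truthful under no prior. We must therefore give up truthfulness for some priors, and we look for large classes on which strict truthfulness holds.

\begin{dfn}[\bf FSM]
Fix $\eta>0$. Agents are paid as in QCM, and each nonempty declared group splits a fee of $\eta$ equally. Thus a report in $\Theta^h$ is charged $\eta/(m_h+1)$.
\end{dfn}

A \emph{reference} is a prior $U$ that has full support on $T_N$ and is invariant under permutations of the groups. For $0<\varepsilon\le1$, define
\[
\mathcal D(U,\varepsilon)=\{\varepsilon U+(1-\varepsilon)\nu:\ \nu\text{ is any prior}\},\qquad
S(U)=\E_U\Big[\frac{t_0}{t_1+1}\Big].
\]
An agent with such a prior may hold any opinion about the population, for instance one fixed composition, provided she keeps a doubt of weight $\varepsilon$. The \emph{Dirichlet reference} $U_a$ draws proportions $x=(x_0,\dots,x_n)$ from $\mathrm{Dirichlet}(a,\dots,a)$ and then draws the agents' groups independently from $x$. The reference $U_1$ is uniform on $T_N$.

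\begin{thm}[\bf Strict truthfulness of FSM]\label{thm:fsm}
Under Assumption~\ref{a:inj}, FSM is strictly truthful under every $\rho$ that satisfies
\begin{equation}\label{eq:fsm}
\E_\rho\Big[\frac{t_l}{t_h+1}\Big]>\Pr_\rho[t_l\ge1]\qquad\text{for all }l\ne h .
\end{equation}
This covers all of $\mathcal D(U,\varepsilon)$ when $1/\varepsilon<S(U)$. Moreover, $S(U_1)=H_{N+n}-H_n$, and $S(U_a)$ is of order $N^{1-a}$ for fixed $n$ and $0<a<1$.
\end{thm}

For example, suppose that the proportions have a density of at least $\varepsilon$ relative to the uniform distribution on the simplex. Then $\rho\in\mathcal D(U_1,\varepsilon)$, so FSM is strictly truthful for all large $N$. The mechanism is told neither $U$ nor $\varepsilon$.

\smallskip\noindent{\bf Proof Sketch.} An agent is more likely to belong to a group when that group is large. She therefore expects a small share of her own group's fee and a larger share of any other. The full proof is in Appendix~\ref{app:fsm}.

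\section{Optimal Fee Mechanisms}\label{sec:opt}

We now ask what the best mechanism can do. The \emph{tie set} $C(\theta)$ of a non-expert signal $\theta$ consists of group $0$ and all non-expert groups that have a signal with posterior $p_\theta$. Let $c=\max_\theta|C(\theta)|$. In the generic case where no two non-expert signals share a posterior, $c=2$.

A set $C$ of groups is \emph{separable} on a class $\mathcal P$ of priors if there are functions $w_l:T_{N-1}\to\R$, $l\in C$, such that
\begin{equation}\label{eq:sep}
\sum_m\mu^\rho_l(m)\big(w_l(m)-w_h(m)\big)>0\quad\text{for all }\rho\in\mathcal P\text{ and distinct }l,h\in C .
\end{equation}

\begin{lemma}[\bf Reduction]\label{lem:reduce}
Let $\mathcal P$ be invariant under permutations of the groups, with $\inf_{\rho\in\mathcal P,\,t}\rho(t)>0$. Under Assumptions~\ref{a:inj} and~\ref{a:twin}, some mechanism is strictly truthful under all $\rho\in\mathcal P$ if and only if $\{0,\dots,c-1\}$ is separable on $\mathcal P$. In that case QCM with a bounded fee suffices.
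\end{lemma}

For a reference $U$, write $\mu_l=\mu_l^U$ and $\bar\mu=\frac1c\sum_{l<c}\mu_l$, and define
\[
\Gamma=\frac1{c-1}\sum_{m\in T_{N-1}}\ \sum_{l<c}\frac{(\bar\mu(m)-\mu_l(m))_+}{m_l+1}.
\]

\begin{thm}[\bf Exact threshold for doubt]\label{thm:doubt}
Under Assumptions~\ref{a:inj} and~\ref{a:twin}, some mechanism is strictly truthful on all of $\mathcal D(U,\varepsilon)$ if and only if $1/\varepsilon<1+\Gamma$. Moreover,
\[
S(U)\le1+\Gamma\le S(U)+1 .
\]
\end{thm}

The critical doubt is thus $1/(\ln N+O(1))$ for $U_1$ and of order $N^{-1/2}$ for $U_{1/2}$, when $n$ is fixed. FSM comes within an additive $1$ of the best possible $1/\varepsilon$ for every reference at once.

Much more is possible if the density of the proportions is also bounded above. Let $\mathcal B(\Lambda)$ consist of the priors that draw $x$ from a density $g$ on the simplex with $\sup g\le\Lambda\inf g$, and then draw the groups independently from $x$. Let $\Lambda^*(N)$ be the supremum of those $\Lambda$ for which some mechanism is strictly truthful on all of $\mathcal B(\Lambda)$.

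\begin{thm}[\bf Quadratic threshold for density ratios]\label{thm:ratio}
Under Assumptions~\ref{a:inj} and~\ref{a:twin}, as $N\to\infty$,
\[
(1-o(1))\,\frac{(c-1)N^2}{j_{c-2}^2}\ \le\ \Lambda^*(N)\ \le\ (1+o(1))\,\frac{N^2}{j_0^2}.
\]
In particular, $\Lambda^*(N)\sim N^2/j_0^2$ when $c=2$.
\end{thm}

\begin{ex}
The survey of \citet{han} had $N=707$ participants and three answer formats. At this size, FSM is strictly truthful on $\mathcal D(U_1,0.18)$. If $c=2$, the construction for Theorem~\ref{thm:ratio} tolerates density ratios up to roughly $87{,}000$.
\end{ex}

\noindent{\bf Proof Sketch.} In Theorem~\ref{thm:doubt}, point-mass opinions limit the fee of group $l$ to a multiple of $1/(m_l+1)$. It is optimal to charge the full amount when $\mu_l(m)<\bar\mu(m)$ and nothing otherwise. In Theorem~\ref{thm:ratio}, expected fees are polynomials in $x$ of degree less than $N$. Squares built from orthogonal polynomials concentrate within $O(N^{-2})$ of the boundary of the simplex, which gives the construction. The converse must also rule out polynomials that change sign. For this we smooth Gauss quadrature on the sphere, obtaining a bounded density that still avoids the boundary. The full proofs are in Appendices~\ref{app:reduce}--\ref{app:ratio}.

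\section{Conclusions and Future Work}

Strict truthfulness for hybrid crowds is impossible if it must hold for every composition. It becomes possible under a minimum group size with full-support beliefs, or under weak restrictions on the prior whose limits we have identified. Several questions remain. The constants in Theorem~\ref{thm:ratio} do not match for $c\ge3$. We have not optimized the size of the incentive to reveal one's group, which can be very small near the thresholds. Like \citet{han}, we assume known signal distributions and do not exclude other equilibria.

\appendix

\section{Proofs for the Quadratic Composite Mechanism}\label{app:qcm}

\begin{proof}[Proof of Lemma~\ref{lem:qcm}]
For a truthful peer from group $l$ and any $a\in\R^K$,
\[
\E\big[\ip a{L_{s_l}}\mid Y=y\big]=\int\ip a{L_\sigma}\,L_\sigma(y)f^l(\sigma)\,d\sigma=(G_la)(y).
\]
The sum in the payment therefore has conditional expectation $(G_IG_I^+L_\theta)(y)$. Since the $G_l$ are positive semidefinite, $G_IG_I^+$ is the projection onto $\sum_{l\in I}V_l$. If $m_h=0$, this projection is $\Pi_m$. If $m_h>0$, both it and $\Pi_m$ fix $L_\theta\in V_h$. In either case,
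\[
v(\theta,y,m)=2(\Pi_mL_\theta)(y)-\|\Pi_mL_\theta\|^2 .
\]
Averaging over $y\sim p_s$ gives
\[
2\ip{L_s}{\Pi_mL_\theta}-\|\Pi_mL_\theta\|^2=\|\Pi_mL_s\|^2-\|\Pi_m(L_s-L_\theta)\|^2 .
\]
Subtract this from its value at $\theta=s$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tie}]
Under the point mass at $m+e_l$, an agent with signal $s$ knows that the others have composition $m$. Truthfulness gives $\sum_yp(y)v(s,y,m)\ge\sum_yp(y)v(\theta,y,m)$. The same agent with signal $\theta$, under the point mass at $m+e_h$, gives the reverse inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:qcm}]
(a) Every $m$ that the agent considers possible has all entries positive. Hence $\Pi_m$ fixes $L_s$ and $L_\theta$, and Lemma~\ref{lem:qcm} gives the first term, which is $\|L_s-L_\theta\|^2$. A report in her own group is never penalized. A report in another group is penalized exactly when $m_l=1$, and she assigns this event probability $2\Pr_\rho[t_l=2]/\E_\rho[t_l]$. Under Assumption~\ref{a:inj}, the first term is positive for every misreport within her group.

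(b) By Assumption~\ref{a:twin}, there are $s\in\Theta^l$ and $\theta\in\Theta^h$ with $h\neq l$ and $p_s=p_\theta$. Every $m$ with $\mu_l^\rho(m)>0$ has all entries at least $2$, so both $m+e_l$ and $m+e_h$ are admissible. Lemma~\ref{lem:tie} and \eqref{eq:loss} give $\Loss_\rho(s,\theta)=0$.
\end{proof}

\section{Proof for the Fee-Sharing Mechanism}\label{app:fsm}

\begin{proof}[Proof of Theorem~\ref{thm:fsm}]
Substituting $t=m+e_l$ shows that, for $h\ne l$,
\begin{equation}\label{eq:shares}
\sum_m\frac{\mu^\rho_l(m)}{m_l+1}=\Pr_\rho[t_l\ge1],\qquad
\sum_m\frac{\mu^\rho_l(m)}{m_h+1}=\E_\rho\Big[\frac{t_l}{t_h+1}\Big].
\end{equation}
By \eqref{eq:fsm}, a report in another group strictly raises the expected fee. By Lemma~\ref{lem:qcm}, it does not raise the expected QCM payment.

A misreport within group $l$ leaves the fee unchanged. Condition \eqref{eq:fsm} implies $\E_\rho[t_l]>\Pr_\rho[t_l\ge1]$, so the agent assigns positive probability to $m_l\ge1$. On this event she loses $\|L_s-L_\theta\|^2>0$, and otherwise her loss is nonnegative. This proves strict truthfulness. If $\rho\in\mathcal D(U,\varepsilon)$, the left side of \eqref{eq:fsm} is at least $\varepsilon S(U)$ and the right side is at most $1$.

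For any prior that draws the groups independently from random proportions $x$,
\begin{equation}\label{eq:mix}
\mu^\rho_l(m)=N\,\E\Big[x_l\,\frac{(N-1)!}{\prod_im_i!}\prod_ix_i^{m_i}\Big].
\end{equation}
If $B$ is binomial with parameters $N-1$ and $z$, then $N\,\E[1/(B+1)]=\sum_{i=0}^{N-1}(1-z)^i$. Under $U_a$, symmetry gives $\E[x_0\mid x_1]=(1-x_1)/n$. So \eqref{eq:shares} and \eqref{eq:mix} yield
\[
S(U_a)=\frac1n\sum_{i=1}^N\E[(1-x_1)^i],\qquad
\E[(1-x_1)^i]=\prod_{r=0}^{i-1}\frac{na+r}{na+a+r},
\]
because $x_1\sim\mathrm{Beta}(a,na)$. The product equals $n/(n+i)$ for $a=1$, and is of order $i^{-a}$ in general.
\end{proof}

\section{Proof of the Reduction}\label{app:reduce}

\begin{proof}[Proof of Lemma~\ref{lem:reduce}]
Separability passes to subsets, and by the invariance of $\mathcal P$ it depends only on $|C|$. So $\{0,\dots,c-1\}$ is separable if and only if every tie set is.

\emph{Necessity.} Take a strictly truthful mechanism and a tie set $C$ with posterior $p$. By Assumption~\ref{a:twin}, each $l\in C$ has a signal $\theta_l$ with posterior $p$. Put $w_l(m)=\sum_yp(y)v(\theta_l,y,m)$. Then \eqref{eq:sep} says that $\Loss_\rho(\theta_l,\theta_h)>0$.

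\emph{Sufficiency.} Choose functions $w^C$ that separate each tie set $C$. Add $\eta\,b(\theta,m)$ to the QCM payment, where $b(\theta,m)=0$ for $\theta\in\Theta^0$ and
\[
b(\theta,m)=w^{C(\theta)}_h(m)-w^{C(\theta)}_0(m)\qquad\text{for }\theta\in\Theta^h,\ h\ge1 .
\]
Let $s\in\Theta^l$ be the signal and $\theta\in\Theta^h$ a misreport. The QCM loss is always nonnegative. There are three cases.

{\bf Case 1: $l=h=0$.} The added term vanishes. The QCM loss is positive by Assumption~\ref{a:inj}, since $m_0>0$ has positive probability.

{\bf Case 2: exactly one of $l,h$ is $0$, or both are nonzero and $p_s=p_\theta$.} In the second situation $l\ne h$ by Assumption~\ref{a:inj}. In both, the added term contributes $\eta\,\E_l[w^C_l-w^C_h]$ to the loss for a single tie set $C$ containing $l$ and $h$. This is positive by \eqref{eq:sep}.

{\bf Case 3: $l,h\ge1$ and $p_s\neq p_\theta$.} The nonzero vector $L_s-L_\theta$ lies in $V_l+V_h$, so it is not orthogonal to both $V_l$ and $V_h$. Thus $\Pi_m(L_s-L_\theta)\ne0$ for $m=(N-1)e_l$ or $m=(N-1)e_h$. The agent gives every $m$ probability at least $\inf_{\rho,t}\rho(t)/N$. There are finitely many pairs $(s,\theta)$ in this case, so their QCM losses are at least some $\gamma>0$, uniformly over $\mathcal P$. Choose $\eta>0$ with $2\eta\max|b|<\gamma$.
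\end{proof}

\noindent{\bf Symmetrization.} Let a permutation $\tau$ of $C$ act on compositions by $(\tau m)_{\tau(l)}=m_l$, fixing the other coordinates. The left side of \eqref{eq:sep} for the functions $w_{\tau(l)}(\tau m)$ at $(\rho,l,h)$ equals the left side for $w$ at $(\tau\rho,\tau(l),\tau(h))$. Averaging over $\tau$, we may therefore assume that $w$ is \emph{symmetric}, meaning $w_{\tau(l)}(\tau m)=w_l(m)$ for all $\tau$.

\smallskip\noindent{\bf Remark on null sets.} A twin may have probability zero, but ignoring null sets does not improve the thresholds if one wants a positive margin. Suppose that payments are bounded and that each non-expert posterior lies in the support of the experts' posterior distribution. Suppose also that, under each $\rho\in\mathcal P$, experts are truthful outside a fixed null set, and a non-expert's loss from leaving her group is bounded away from zero. In the necessity proof, choose expert signals $s_i$ outside the null set with $p_{s_i}\to p$. Pass to a subsequence along which every $v(s_i,y,m)$ converges, and define $w_0$ from the limit. Then \eqref{eq:sep} holds weakly for $l=0$ and strictly for $l\ne0$. After symmetrization it holds strictly for all pairs.

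\section{Proof of the Threshold for Doubt}\label{app:doubt}

\begin{proof}[Proof of Theorem~\ref{thm:doubt}]
Lemma~\ref{lem:reduce} applies to $\mathcal D(U,\varepsilon)$. Let $C=\{0,\dots,c-1\}$. For symmetric $w$, the number $A=\sum_m\mu_l(m)(w_l(m)-w_h(m))$ is the same for all distinct $l,h\in C$. Averaging over the $c(c-1)$ ordered pairs gives
\begin{equation}\label{eq:A}
A=\frac1{c-1}\sum_m\sum_{l\in C}\big(\mu_l(m)-\bar\mu(m)\big)w_l(m).
\end{equation}

\emph{Sufficiency.} Take the symmetric functions
\[
w_l(m)=-\frac{\one[\mu_l(m)<\bar\mu(m)]}{m_l+1}.
\]
Then $A=\Gamma$ and $w_l(m)-w_h(m)\ge-1/(m_l+1)$. For $\rho=\varepsilon U+(1-\varepsilon)\nu$, the first identity in \eqref{eq:shares}, applied to $\nu$, shows that the left side of \eqref{eq:sep} is at least $\varepsilon\Gamma-(1-\varepsilon)$. This is positive if $1/\varepsilon<1+\Gamma$.

\emph{Necessity.} Let $w$ be symmetric and satisfy \eqref{eq:sep}. Taking $\rho=U$ gives $A>0$. By \eqref{eq:A}, we then have $\mu_l(m)<\bar\mu(m)$ for some $l$ and $m$, so $\Gamma>0$. This settles $\varepsilon=1$.

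For $\varepsilon<1$, put $\kappa=\varepsilon A/(1-\varepsilon)$. Taking $\nu$ to be the point mass at $m+e_l$ gives
\[
w_h(m)-w_l(m)<\frac{\kappa}{m_l+1}.
\]
Subtract $\max_{h\in C}w_h(m)$ from every $w_l(m)$. This preserves symmetry and all differences, and afterwards $-\kappa/(m_l+1)<w_l(m)\le0$. The terms of \eqref{eq:A} with $\mu_l\ge\bar\mu$ are nonpositive. Each other term is strictly less than $\kappa(\bar\mu-\mu_l)/(m_l+1)$, and there is at least one. Hence $A<\kappa\Gamma$, which is $1/\varepsilon<1+\Gamma$.

\emph{Comparison with $S(U)$.} Let $\hat\mu$ be the average of $\mu_1,\dots,\mu_{c-1}$, so that $\bar\mu-\mu_0=\frac{c-1}c(\hat\mu-\mu_0)$. By symmetry,
\[
\Gamma=\sum_m\frac{(\hat\mu(m)-\mu_0(m))_+}{m_0+1}.
\]
Now $\hat\mu-\mu_0\le(\hat\mu-\mu_0)_+\le\hat\mu$ and \eqref{eq:shares} give $S(U)-1\le\Gamma\le S(U)$.
\end{proof}

\section{Proof of the Threshold for Density Ratios}\label{app:ratio}

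Since $\mathcal B(\Lambda)\subseteq\mathcal D(U_1,1/\Lambda)$, Lemma~\ref{lem:reduce} applies. In this appendix, $\E$ is expectation over uniform $x$ on the simplex, and $g$ is a density relative to that distribution.

Let $W_l(x)$ be the expectation of $w_l(m)$ when $m$ is multinomial with parameters $N-1$ and $x$. This is a polynomial of degree at most $N-1$. Every such polynomial on the simplex arises in this way, because it can be made homogeneous of degree $N-1$ using $\sum_ix_i=1$. By \eqref{eq:mix}, the set $C=\{0,\dots,c-1\}$ is separable if and only if there are such polynomials with
\begin{equation}\label{eq:poly}
\E\big[g(x)\,x_l\,(W_l(x)-W_h(x))\big]>0
\end{equation}
for all distinct $l,h\in C$ and all densities $g$ with $\sup g\le\Lambda\inf g$.

\subsection{Classical Facts}

We use the following; see \citet{szego} for the first three.
\begin{enumerate}
\item[(F1)] Fix $\nu\ge0$. Write the smallest zero of the degree-$k$ orthogonal polynomial for the weight $u^\nu$ on $[0,1]$ as $\sin^2(\vartheta_{k,\nu}/2)$, with $0<\vartheta_{k,\nu}<\pi$. Then $k\vartheta_{k,\nu}\to j_\nu$ (Theorem~8.1.2 there).
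\item[(F2)] For $\nu=0$, the $k$ zeros carry positive weights that reproduce $\int_0^1Q$ for every polynomial $Q$ of degree at most $2k-1$ (Gauss quadrature).
\item[(F3)] The Legendre polynomials satisfy $P_i(1)=1$, $\frac12\int_{-1}^1P_iP_{i'}=\one[i=i']/(2i+1)$, and $|P_i'|\le i(i+1)/2$ on $[-1,1]$.
\item[(F4)] On the unit sphere in $\R^3$, averaging over caps of a fixed radius multiplies each spherical harmonic by a scalar (Funk--Hecke). It therefore preserves integrals and does not increase the degree of a polynomial.
\end{enumerate}

\subsection{Construction}

Let $k=\lceil N/2\rceil$, $X=\sum_{l\in C}x_l$ and $u_l=1-x_l/X$. The vector $(x_l/X)_{l\in C}$ is uniform on its simplex and independent of $X$, so $u_l$ has density $(c-1)u^{c-2}$. Let $Q_k$ be the degree-$k$ orthogonal polynomial for this density, and let $\xi$ be its smallest zero. Define
\[
q(u)=\frac{Q_k(u)}{u-\xi},\qquad W_l(x)=X^{2k-2}\,q(u_l)^2 .
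\]
Each $W_l$ is a nonnegative polynomial of degree $2k-2\le N-1$. Orthogonality gives $\E[(u_l-\xi)q(u_l)^2]=0$. With $Z=\E[X^{2k-1}]\,\E[q(u_l)^2]>0$, it follows that
\[
\E[x_lW_l]=(1-\xi)Z,\qquad \E[(X-x_l)W_l]=\xi Z .
\]
By symmetry, $\E[x_lW_h]=\xi Z/(c-1)$ for $h\ne l$. The left side of \eqref{eq:poly} is therefore at least
\[
(\inf g)\,Z\Big(1-\xi-\frac{\Lambda\xi}{c-1}\Big).
\]
Hence $\Lambda^*(N)\ge(c-1)(1-\xi)/\xi$. By (F1), $\xi\sim j_{c-2}^2/N^2$, which proves the first inequality of Theorem~\ref{thm:ratio}.

\subsection{Helping Lemmas}

Integrals without a stated measure are over $u\in[0,1]$.

\begin{lemma}[\bf Smoothed quadrature]\label{lem:smooth}
Let $\vartheta=\vartheta_{k,0}$, $0<\alpha<\min(\vartheta,1/k)$ and $\lambda=\sin^2((\vartheta-\alpha)/2)$. There is a function $\varphi$ on $[0,1]$ that vanishes on $[0,\lambda)$, satisfies $0\le\varphi\le4\pi^2/(k\alpha)^2$, and has $\int Q\varphi=\int Q$ for every polynomial $Q$ of degree at most $2k-1$.
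\end{lemma}

\begin{proof}
Let $\omega$ be the uniform probability measure on the unit sphere. The function $u(z)=(1-z_3)/2$ equals $\sin^2(\beta/2)$ at angle $\beta$ from the north pole, and it is uniform on $[0,1]$ under $\omega$. Spread each Gauss weight uniformly over the circle on which $u$ equals its node, and call the resulting measure $\zeta$. Averaging a polynomial over rotations about the polar axis gives a polynomial in $z_3$ of no larger degree. By (F2), $\zeta$ and $\omega$ therefore agree on polynomials of degree at most $2k-1$.

Let $D(z)$ be the cap of angular radius $\alpha$ about $z$, and put
\[
\Phi(z)=\zeta(D(z))/\omega(D(z)).
\]
This depends only on $u(z)$; write $\Phi(z)=\varphi(u(z))$. It vanishes at angles less than $\vartheta-\alpha$ from the north pole. Let $F$ be a polynomial of degree at most $2k-1$, and let $\bar F(z)$ be its average over $D(z)$. Fubini's theorem and (F4) give
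\[
\int F\Phi\,d\omega=\int\bar F\,d\zeta=\int\bar F\,d\omega=\int F\,d\omega .
\]
Taking $F=Q\circ u$ shows that $\int Q\varphi=\int Q$.

To bound $\Phi$, fix $z$ and let $R(z')=\sum_{i<k}(2i+1)P_i(z\cdot z')$. By (F3),
\[
\int R^2\,d\zeta=\int R^2\,d\omega=k^2 .
\]
On $D(z)$ we have $1-z\cdot z'\le1/(2k^2)$, so (F3) gives $P_i(z\cdot z')\ge1/2$ for $i<k$. Thus $R\ge k^2/2$ there, and $\zeta(D(z))\le4/k^2$. Finally, $\omega(D(z))=\sin^2(\alpha/2)\ge\alpha^2/\pi^2$.
\end{proof}

\begin{lemma}\label{lem:L1}
Uniformly over real polynomials $W$ of degree at most $N-1$,
\[
\int|W|\ \le\ (1+o(1))\,\frac{N^2}{j_0^2}\Big(\int uW_-+\int(1-u)W_+\Big).
\]
\end{lemma}

\begin{proof}
Let $r=\lceil N^{3/4}\rceil$, $k=\lceil(N+r+1)/2\rceil$ and $\alpha=k^{-5/4}$. By (F1), Lemma~\ref{lem:smooth} applies for large $N$, with
\[
\lambda\sim j_0^2/N^2,\qquad \varphi\le M:=4\pi^2\sqrt k .
\]
The cutoff $\chi(u)=(1-u)^r$ satisfies $1-ru\le\chi\le1-u$ and $u\chi\le(1-u)/r$.

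Let $Q$ have degree at most $N-1$, and put $J=\int(u-\lambda)\chi Q$. The integrand has degree at most $2k-1$, and $0\le u-\lambda\le u$ wherever $\varphi>0$. Therefore
\[
J=\int(u-\lambda)\chi Q\varphi\ \ge\ -M\int u\chi Q_-\ \ge\ -\frac Mr\int(1-u)Q_- .
\]
Expanding $Q=Q_+-Q_-$ in the definition of $J$ also gives
\[
J\ \le\ \int uQ_+-\lambda\int(1-ru)Q_++\lambda\int(1-u)Q_- .
\]
Together these imply
\[
\lambda\int Q_+\ \le\ (1+\lambda r)\int uQ_++\Big(\lambda+\frac Mr\Big)\int(1-u)Q_- .
\]
Apply this to $Q(u)=-W(u)$ and to $Q(u)=W(1-u)$, and add the results:
\[
\lambda\int|W|\ \le\ \Big(1+\lambda r+\lambda+\frac Mr\Big)\Big(\int uW_-+\int(1-u)W_+\Big).
\]
The first factor on the right is $1+O(N^{-1/4})$.
\end{proof}

\subsection{Impossibility}

Suppose that \eqref{eq:poly} holds. We use only groups $0$ and $1$. Write $x_0=Xu$ and $x_1=X(1-u)$, where now $X=x_0+x_1$. For uniform $x$, the variable $u$ is uniform on $[0,1]$ and independent of $(X,x_2,\dots,x_n)$. Hence
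\[
W(u)=\E\big[X\,(W_0(x)-W_1(x))\mid u\big]
\]
is a polynomial of degree at most $N-1$. Take $g$ proportional to $\psi(u)$, where $\psi:[0,1]\to[1,\Lambda]$ is measurable. Then \eqref{eq:poly} gives
\[
\int uW\psi>0>\int(1-u)W\psi .
\]
In the first inequality, let $\psi=\Lambda$ where $W<0$ and $\psi=1$ elsewhere. In the second, let $\psi=\Lambda$ where $W>0$ and $\psi=1$ elsewhere. We obtain
\[
\int uW_+>\Lambda\int uW_-,\qquad\int(1-u)W_->\Lambda\int(1-u)W_+ .
\]
Adding them shows that $W\ne0$ and
\[
\int|W|>\Lambda\Big(\int uW_-+\int(1-u)W_+\Big).
\]
By Lemma~\ref{lem:L1}, $\Lambda\le(1+o(1))N^2/j_0^2$. This completes the proof of Theorem~\ref{thm:ratio}. \qed

\end{document}
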